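# Singular Perturbations for Safety Without a Margin: An Exact Lifting Condition for Lipschitz Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Barrier Function (CBF) designed on a reduced-order model may fail once the neglected fast dynamics are restored. Di Gregorio, Carnevale and Notarstefano recently lifted such a certificate to the full system, assuming a compact safe set, a continuously differentiable policy, and a positive margin in the CBF inequality. We find the exact condition that replaces these hypotheses. We consider a Lipschitz reduced closed loop with a Lipschitz barrier, and fast dynamics that are uniformly exponentially stable with a quadratic-type Lyapunov function. The certificate lifts to *every* such interconnection with Lipschitz coupling and equilibrium map if and only if the reduced system is *relatively robust*: from each compact subset of the interior of the safe set, it remains safe under velocity errors that are a small enough fraction of its speed. The lifted sets are forward invariant and nested, and they recover the whole safe region in the singular limit. The condition can hold with zero margin, equilibria on the boundary, nonsmooth policies and unbounded safe sets. Necessity rests on a quantitative connecting lemma for Lipschitz vector fields. We give tests for the condition and apply them to an energy barrier and a high-order CBF.

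## I. Introduction

Control Barrier Functions (CBFs) turn a state constraint into a pointwise inequality on the control input [1]. Because that inequality is imposed on a model, much work has addressed model errors. Input-to-state safety handles bounded disturbances [2], while robust CBFs account for sector-bounded uncertainty [3] and unmodeled input dynamics [4].

A second line of research designs the safe controller on a reduced-order model and then transfers the guarantee to the full system (see the survey [5]). The transfer typically combines the reduced barrier with a measure of the mismatch between the models. Tracking Lyapunov functions play this role in [6] and [7], and simulation functions in [8].

When the neglected dynamics are fast, the natural setting is singular perturbation theory [9, Ch. 11]. The work [10] bounds the error between a dynamic safety filter and the ideal one. The work [11] treats uncertain two-timescale systems and proves practical safety, as well as exact safety from suitable initial states, under a positive margin in the CBF inequality. Closest to this paper is Theorem 1 of Di Gregorio, Carnevale and Notarstefano [12], which extends their earlier result [13]. It provides composite barriers whose zero-superlevel sets are forward invariant, are nested, and exhaust the safe region as the timescale parameter vanishes. It assumes a compact safe set, continuously differentiable data, and again a positive margin.

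The margin is a structural restriction. It excludes equilibria on the boundary of the safe set, and for some mechanical barriers no controller can achieve it. Yet it cannot simply be dropped, as Section IV shows. This leaves open which reduced-order designs can be lifted.

The main contribution of this paper is an exact answer for Lipschitz data and exponentially stable boundary layers (Assumptions 1–3). We prove that the three conclusions of [12, Thm. 1] hold for every interconnection with a given reduced model if and only if that model is safe under small *relative* velocity errors. Sufficiency follows from an explicit composite barrier. It contains [12, Thm. 1] and needs no margin, compactness or differentiability of the policy. For necessity, we construct one autonomous Lipschitz interconnection, whose fast part is a first-order lag, that is unsafe for arbitrarily small values of the timescale parameter. The construction also shows that our estimate of the safe region is worst-case optimal, up to a dimensional constant in that parameter and a small shift of the initial state.

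Several ingredients have precedents. Subtracting a multiple of the fast error from a barrier follows [6] and [12]. The estimate on the distance to an invariant set is a standard proximal-normal argument [14]. Measuring perturbations relative to the speed goes back to Liao in the theory of singular flows (see [15]), and is related to enlarging cone fields [16]. Shortening an approximate orbit until it can be realized is the idea behind the connecting lemmas of Hayashi [17] and Bonatti and Crovisier [18]. We need a version with linear bounds that are uniform near arbitrary equilibria, and we prove it in full.

Section II introduces relative robustness, and Section III states the problem. Section IV gives motivating scenarios. Section V presents the results, which Section VI applies to the scenarios. The proofs are in the Appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $s^+:=\max\{s,0\}$. The interior, closure, boundary and complement of a set $S$ are $\operatorname{int}S$, $\overline S$, $\partial S$ and $S^c$. We write $\Pi(v,R)$ for the projection of $v$ onto the closed ball of radius $R\ge0$ centered at the origin. It satisfies $\|\Pi(v,R)-\Pi(v',R')\|\le\|v-v'\|+|R-R'|$. Inequalities for derivatives of Lipschitz functions hold almost everywhere. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

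## II. Preliminaries on Safe Control

Consider the closed-loop system

$$\dot x=F(x),\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, with $L>0$. Let $\varphi_t$ be its flow and $w(x):=\|F(x)\|$ its speed. Given a continuous $h:\mathbb R^n\to\mathbb R$, set

$$\mathcal C:=\{x\mid h(x)\ge0\},\qquad\Omega:=\{x\mid h(x)>0\}.$$

For continuously differentiable $h$ and a Lipschitz class-$\mathcal K_\infty$ function $\alpha$, the CBF condition with margin $\eta\ge0$ is

$$\nabla h(x)^\top F(x)\ge-\alpha(h(x))+\eta\qquad\text{for all }x\in\mathcal C.\tag{2}$$

The standard condition has $\eta=0$, whereas [12] requires $\eta>0$. A positive margin protects against errors of fixed size. We consider errors that shrink with the speed.

**Definition 1 ($\delta$-Path).** Let $\delta\in(0,1]$. A *$\delta$-path* is a Lipschitz curve $x:[0,T]\to\mathbb R^n$ such that $\|\dot x-F(x)\|\le\delta\,w(x)$. □

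Along a $\delta$-path, $|\frac{d}{dt}w(x)|\le L(1+\delta)w(x)$. Hence a $\delta$-path either rests at an equilibrium of (1) or never meets one.

**Definition 2 (Relative Robustness).** Let

$$\mathcal R_\delta:=\{a\in\mathcal C\mid\text{every $\delta$-path starting at $a$ stays in }\mathcal C\},\qquad\mathcal O_\delta:=\operatorname{int}\mathcal R_\delta.$$

System (1) is *relatively robust* on $\mathcal C$ if every compact subset of $\Omega$ is contained in $\mathcal R_\delta$ for some $\delta>0$. □

Both sets grow as $\delta$ decreases. The tolerated error may depend on the compact set, so $\mathcal C$ itself need not be invariant for any $\delta>0$.

## III. Safety Lifting Without a Margin: Problem Statement

We study interconnections of the form

$$\dot x=f(x,z),\qquad\epsilon\dot z=g(z,x),\tag{3}$$

with slow state $x\in\mathbb R^n$, fast state $z\in\mathbb R^p$, and $\epsilon>0$. A policy $u=\pi(x)$ has already been substituted into $f$ and $g$. The goal is to keep the state in $\mathcal C\times\mathbb R^p$.

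### A. Reduced-Order Safety Certificates

System (1) is the reduced-order model. We only ask that it be safe with zero margin.

**Assumption 1.** The set $\mathcal C$ is neither empty nor $\mathbb R^n$, and it satisfies $\operatorname{int}\mathcal C=\Omega$ and $\overline\Omega=\mathcal C$. The field $F$ is $L$-Lipschitz, $h$ is $L_h$-Lipschitz on $\mathcal C$, and there is $L_\alpha\ge0$ such that

$$h(\varphi_t(x))\ge e^{-L_\alpha t}h(x)\qquad\text{for all }x\in\mathcal C,\ t\ge0.\tag{4}$$

□

Inequality (4) follows from (2) with $\eta=0$ when $\alpha$ is $L_\alpha$-Lipschitz. It also makes sense for nonsmooth barriers, such as a minimum of several constraints. The next assumption links (1) to (3).

**Assumption 2.** The maps $f$ and $g$ are locally Lipschitz. There are $L_f,L_\zeta>0$ and an $L_\zeta$-Lipschitz map $\zeta:\mathcal C\to\mathbb R^p$ such that, for all $(x,z)\in\mathcal C\times\mathbb R^p$,

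$$g(\zeta(x),x)=0,\qquad\|f(x,z)-F(x)\|\le L_f\|z-\zeta(x)\|.$$

□

### B. Boundary Layer System

Freezing $x$, setting $\tilde z:=z-\zeta(x)$ and rescaling time by $1/\epsilon$ gives the boundary layer system $\tilde z'=g(\tilde z+\zeta(x),x)$. We keep the stability hypothesis of [12].

**Assumption 3.** There are a continuously differentiable $U:\mathbb R^p\to\mathbb R$ and $b_1,\dots,b_4>0$ such that, for all $x\in\mathcal C$ and $\tilde z\in\mathbb R^p$,

$$b_1\|\tilde z\|^2\le U(\tilde z)\le b_2\|\tilde z\|^2,\quad\nabla U(\tilde z)^\top g(\tilde z+\zeta(x),x)\le-b_3\|\tilde z\|^2,\quad\|\nabla U(\tilde z)\|\le b_4\|\tilde z\|.$$

□

We call (3) *admissible* if it satisfies Assumptions 2 and 3. The problem is to characterize the pairs $(F,h)$ whose certificate lifts to every admissible interconnection.

The setting of [12] is a special case. There $\mathcal C$ is compact, so $h$, $\pi$, $\zeta$ and $F$ are Lipschitz on it, and we extend $\pi$ and $F$ to $\mathbb R^n$ by Kirszbraun's theorem. The margin forces $\nabla h\neq0$ where $h=0$, which gives the conditions on $\mathcal C$ and $\Omega$.

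## IV. Motivating Scenarios

### A. Energy Barrier with Actuator Dynamics

Consider a mass driven by a fast actuator,

$$\dot q=\omega,\qquad\dot\omega=z,\qquad\epsilon\dot z=u-z,\tag{5}$$

with the energy barrier $h=1-q^2-\omega^2$. On the reduced model, $\dot h=-2\omega(q+u)$. This vanishes at the boundary points $(\pm1,0)$ for every input, so no controller has a positive margin. The same happens at any boundary point with zero velocity whenever a smooth barrier is even in the velocity, as in the energy-based designs of [19].

### B. Stopping at a Constraint

For system (5) with the constraint $q\ge0$, a high-order CBF [20] with gains $k_1,k_2>0$ gives

$$h=\min\{q,\ \omega+k_1q\},\qquad u=-k_1k_2q-(k_1+k_2)\omega,\tag{6}$$

where $u$ is the smallest input allowed by the CBF inequality. The safe set is an unbounded wedge, and all reduced trajectories converge to its tip. An arbitrarily small constant force therefore destroys safety.

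### C. Sliding Along the Boundary

Identify the plane with $\mathbb C$, let $h=1-|x|^2$, and consider

$$\dot x=z,\qquad\epsilon\dot z=ix-z.\tag{7}$$

The reduced model $\dot x=ix$ conserves $h$, so (2) holds with $\eta=0$. However, the characteristic equation $\epsilon s^2+s-i=0$ has a root $s=i+\epsilon+O(\epsilon^2)$. For small $\epsilon$, almost every solution of (7) leaves the safe region.

## V. Safety Lifting Without a Margin: Main Result

None of these scenarios has a margin. Our main result decides which such designs can be lifted.

**Theorem 1.** Let Assumption 1 hold. The following statements are equivalent.

**(a)** The reduced system (1) is relatively robust on $\mathcal C$.

**(b)** For every admissible interconnection (3), there exist $\bar\epsilon,\bar\gamma>0$ and continuously differentiable functions $V_\epsilon:\mathbb R^n\times\mathbb R^p\to\mathbb R$, $\epsilon\in(0,\bar\epsilon)$, whose zero-superlevel sets $\mathcal C_{\rm full}(\epsilon)\subseteq\mathcal C\times\mathbb R^p$ have the following properties.

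1. **Forward invariance.** Solutions starting in $\mathcal C_{\rm full}(\epsilon)$ exist and remain there for all $t\ge0$, and they satisfy $\dot V_\epsilon\ge-\bar\gamma V_\epsilon$.
2. **Nesting.** If $0<\epsilon_1\le\epsilon_2<\bar\epsilon$, then $\mathcal C_{\rm full}(\epsilon_2)\subseteq\mathcal C_{\rm full}(\epsilon_1)$.
3. **Recovery.** As $\epsilon\to0^+$, $V_\epsilon\to h$ uniformly on compact subsets of $\mathcal C\times\mathbb R^p$. Every compact subset of $\Omega\times\mathbb R^p$ lies in $\mathcal C_{\rm full}(\epsilon)$ for all small $\epsilon$, and $\overline{\bigcup_\epsilon\mathcal C_{\rm full}(\epsilon)}=\mathcal C\times\mathbb R^p$.

**(c)** For every admissible interconnection with $p=n$, $g(z,x)=x-z$ and globally Lipschitz $f$, and every compact $\mathcal K\subset\Omega\times\mathbb R^n$, there is $\epsilon_{\mathcal K}>0$ such that, for $\epsilon<\epsilon_{\mathcal K}$, all solutions starting in $\mathcal K$ stay in $\mathcal C\times\mathbb R^n$. □

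Sufficiency is proved in Appendices A and B, and necessity in Appendices C and D.

Statement (b) contains the conclusions of [12, Thm. 1]. Statement (c) does not mention barriers. Thus, when (a) fails, some interconnection has unsafe trajectories, and no other choice of certificate can help. Necessity concerns the whole admissible class: a particular interconnection may be safe although (a) fails. The unsafe interconnection we build is Lipschitz, as permitted in [12]. We do not claim necessity within smooth interconnections.

The idea of the proof is that the fast state lags behind its equilibrium only because the slow state moves. After a transient, the lag is of order $\epsilon\,w(x)$, so it acts as a relative velocity error. Conversely, an exit caused by a small relative error can be reproduced by such a lag. The next theorem makes both statements quantitative, without assuming (a).

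For an admissible interconnection, extend $\zeta$ to a Lipschitz map on $\mathbb R^n$ and define

$$\lambda:=\frac{b_3}{2b_2},\qquad\mu:=\frac{b_4L_fL_\zeta}{2b_1},\qquad\gamma:=\max\{L_\alpha,\,2L,\,L+\mu\},$$

$$r(x,z):=L_f\sqrt{U(z-\zeta(x))/b_1},\qquad d_\delta(x):=\operatorname{dist}(x,\mathcal O_\delta^c)-\operatorname{dist}(x,\mathcal O_\delta).$$

**Theorem 2.** Let Assumption 1 hold.

1. **Explicit certificate.** Consider an admissible interconnection and $0<\epsilon\le\lambda/(4\gamma)$. Set $\sigma:=\epsilon/(\lambda-2\gamma\epsilon)$ and $\delta:=\mu\sigma$, and suppose that $\mathcal O_\delta\ne\emptyset$. Then
$$W_\epsilon:=\min\big\{h^++\sigma L_h(w-r),\ L_h(d_\delta-\sigma r)\big\}\tag{8}$$
is Lipschitz. Its zero-superlevel set lies in $\mathcal C\times\mathbb R^p$ and contains $(x,\zeta(x))$ for all $x\in\overline{\mathcal O_\delta}$. Every solution starting in this set exists for all $t\ge0$ and satisfies
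$$W_\epsilon(x(t),z(t))\ge e^{-\gamma t}\,W_\epsilon(x(0),z(0)).\tag{9}$$

2. **Sharpness.** There is $c_n\in(0,1)$, depending only on $n$, with the following property. Take finitely or countably many $\epsilon_k>0$ with $\epsilon_1\le c_n/L$ and $\epsilon_{k+1}\le\epsilon_k/16$, and points $a_k\in\mathcal C\setminus\mathcal R_{c_nL\epsilon_k}$. Then there is a single admissible interconnection, with $g(z,x)=x-z$, globally Lipschitz $f$ and $L_f=L$, that has for each $\epsilon=\epsilon_k$ a solution starting within distance $2\epsilon_kw(a_k)$ of $(a_k,a_k)$ and reaching a point with $x\notin\mathcal C$. □

The interconnection in part 2 has $\lambda=1$ and $\mu=L$. For all interconnections with these constants and small $\epsilon$, part 1 certifies the equilibrium manifold over $\mathcal O_{2L\epsilon}$. Part 2 shows that, up to a shift of order $\epsilon$ in the initial state, no such guarantee extends beyond $\mathcal R_{c_nL\epsilon}$. Our constant $c_n$ is very small, and we have not tried to optimize it.

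### A. Tests for Relative Robustness

The following criteria, proved in Appendix E, involve only the reduced model.

**Proposition 1.** Let Assumption 1 hold.

1. **Angle test.** Let $\nu\in(0,1]$. Suppose that for each $y\in\partial\mathcal C$ with $F(y)\ne0$ there is a continuously differentiable function $h_y$ near $y$, nonnegative on $\mathcal C$, such that $h_y(y)=0$, $\nabla h_y(y)\ne0$ and
$$\nabla h_y(y)^\top F(y)\ge\nu\,\|\nabla h_y(y)\|\,\|F(y)\|.$$
Then $\mathcal O_\delta=\Omega$ for all $\delta<\nu$, so (1) is relatively robust.
2. **Return test.** If some compact $Q\subset\Omega$ is met by every forward trajectory of (1) starting in $\Omega$, then (1) is relatively robust. This is the case if $\mathcal C$ is compact and $\partial\mathcal C$ contains no entire forward trajectory.
3. **Obstruction.** If, for some compact $K\subset\Omega$, the closure of $\bigcup_{t\ge0}\varphi_t(K)$ contains a point $y\in\partial\mathcal C$ with $F(y)\neq0$, then (1) is not relatively robust.
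4. **Spectral test.** Let $F(x)=Mx$ with $M$ invertible, and let $\mathcal C$ be a convex cone containing no line. Then (1) is relatively robust if and only if $M$ has an algebraically simple real eigenvalue that exceeds the real parts of all other eigenvalues and has an eigenvector in $\Omega$. □

Under the hypotheses of [12], the angle test holds with $h_y=h$ and $\nu=\eta/\max_{\partial\mathcal C}(\|\nabla h\|\,\|F\|)$. Hence Theorem 1 contains [12, Thm. 1]. The return test shows that, on a compact set, the margin can be dropped whenever no reduced trajectory stays on the boundary forever.

### B. Interpretation on a Toy Example

Take $\dot x=z$, $\epsilon\dot z=-x-z$ and $h(x)=x$. The reduced model $\dot x=-x$ converges to the boundary. No $\delta$-path crosses this equilibrium, so $\mathcal O_\delta=(0,\infty)$. With $U=\tilde z^2$ we have $\lambda=\mu=1$ and $\gamma=2$. For $\epsilon\le1/8$, formula (8) becomes

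$$W_\epsilon(x,z)=x-\frac{\epsilon}{1-4\epsilon}\,|z+x|.$$

The certified set is a wedge around the manifold $z=-x$, and it opens up to the half-plane $x\ge0$ as $\epsilon\to0^+$.

Because such corners occur, the differentiable barrier in Theorem 1 is built with zero gradient on its zero set. This differs from the construction in [12], which has a regular zero set and retains the original function $\alpha$. We therefore prove invariance directly, through (9).

## VI. Worked Examples

### A. Energy Barrier with Actuator Dynamics

In Section IV-A, take $u=-q-\omega$. Then $\dot h=2\omega^2\ge0$ on the reduced model, and every reduced trajectory converges to the origin, which lies in $\Omega$. The return test applies. The certificate therefore lifts to (5) and to every other admissible interconnection, although no controller has a margin for this barrier.

### B. Stopping at a Constraint

Under (6), the variable $\psi:=\omega+k_1q$ satisfies $\dot\psi=-k_2\psi$ on the reduced model, and $\dot q=\psi-k_1q$. Thus Assumption 1 holds with $L_\alpha=\max\{k_1,k_2\}$. The eigenvalue $-k_1$ has the eigenvector $(1,-k_1)\in\partial\mathcal C$. The eigenvalue $-k_2$ has the eigenvector $(1,-k_2)$, which lies in $\Omega$ exactly when $k_2<k_1$. By the spectral test, the certificate lifts to every admissible interconnection if and only if $k_2<k_1$. For these gains, the design tolerates all sufficiently fast admissible dynamics, even though arbitrarily small additive disturbances make it unsafe.

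### C. Sliding Along the Boundary

In Section IV-C, the solutions of $\dot x=(i+\delta)x$ are $\delta$-paths. Hence $\mathcal R_\delta=\{0\}$ for every $\delta$, and relative robustness fails, in agreement with the instability of (7).

## VII. Conclusions

For Lipschitz data and exponentially stable boundary layers, we showed that a reduced-order safety certificate lifts to every admissible interconnection exactly when the reduced model is relatively robust. Forward invariance, nesting and asymptotic recovery then hold without a margin, compactness or differentiability of the policy. We also gave an explicit certificate, a worst-case bound matching it up to a dimensional constant, and tests on the reduced model.

## Appendix

### A. Proof of Theorem 2. Part 1: Forward Invariance

The choice of $\sigma$ gives

$$\sigma\lambda/\epsilon=1+2\gamma\sigma,\qquad\sigma\le1/(2\gamma),\qquad\delta\le1/2.\tag{10}$$

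*Step 1: the fast error.* Let $P:=\sqrt{U/b_1}$. By Assumption 3, $P(\tilde z)\ge\|\tilde z\|$. For $\tilde z\ne0$ and $x\in\mathcal C$ we have $\nabla P=\nabla U/(2b_1P)$, and hence

$$\|\nabla P(\tilde z)\|\le\frac{b_4}{2b_1},\qquad\nabla P(\tilde z)^\top g(\tilde z+\zeta(x),x)\le-\lambda P(\tilde z).$$

In particular, $r$ is Lipschitz. So are $h^+$, $w$ and $d_\delta$, and therefore $W_\epsilon$. Along a solution with $x(t)\in\mathcal C$, we have $\|\frac d{dt}\zeta(x)\|\le L_\zeta\|\dot x\|$. It follows that

$$\|\dot x-F(x)\|\le r,\qquad|\dot w|\le L(w+r),\qquad\dot r\le-\frac\lambda\epsilon r+\mu(w+r).\tag{11}$$

The last bound also holds where $r=0$, since $\dot r=0$ at almost every such time. By (11), $w+r$ grows at most exponentially. Thus a solution that stays in $\mathcal C\times\mathbb R^p$ cannot escape in finite time.

*Step 2: the reduced barrier.* Let $x(t)\in\Omega$. We have $x(t+s)=\varphi_s(x(t))+s(\dot x(t)-F(x(t)))+o(s)$. Together with (4) and (11), this gives

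$$\dot h\ge-L_\alpha h-L_hr.\tag{12}$$

*Step 3: the distance function.* First, no $\delta$-path leaves $\mathcal O_\delta$. Indeed, any $\delta$-path solves $\dot\xi=F(\xi)+\delta w(\xi)v(t)$ for some measurable $v$ with $\|v\|\le1$. All solutions of this equation are $\delta$-paths, so its time-$t$ map sends $\mathcal R_\delta$ into itself. That map is a homeomorphism of $\mathbb R^n$, so it also sends $\mathcal O_\delta$ into itself.

Now let $x=x(t)\in\mathcal O_\delta$, let $y$ be a nearest point of $\mathcal O_\delta^c$, and set $e:=(x-y)/d_\delta(x)$. We claim that $e^\top F(y)\ge\delta w(y)$. Otherwise, the solution of $\dot\xi=F(\xi)-\delta w(\xi)e$ with $\xi(0)=y$ satisfies $\|\xi(s)-x\|<d_\delta(x)$ for small $s<0$. This gives a $\delta$-path from $\mathcal O_\delta$ to $y\notin\mathcal O_\delta$, a contradiction.

Since $d_\delta(x(s))\le\|x(s)-y\|$ with equality at $s=t$, we have $\dot d_\delta=e^\top\dot x$ wherever the derivative exists. The claim and the Lipschitz continuity of $F$ and $w$ yield

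$$\dot d_\delta\ge\delta w-2Ld_\delta-r.\tag{13}$$

*Step 4: the composite barrier.* Write $W_\epsilon=\min\{B,L_hD\}$, with $B:=h^++\sigma L_h(w-r)$ and $D:=d_\delta-\sigma r$. While $W_\epsilon>0$, we have $x\in\mathcal O_\delta\subseteq\Omega$. Using (10)–(13) and $\delta=\mu\sigma$, we obtain

$$\begin{aligned}\dot B&\ge-\gamma h-L_hr+L_h(1+2\gamma\sigma)r-\gamma\sigma L_h(w+r)=-\gamma B,\\\dot D&\ge\delta w-\gamma d_\delta-r+(1+2\gamma\sigma)r-\mu\sigma(w+r)\ge-\gamma D.\end{aligned}$$

Hence solutions starting in $\{W_\epsilon>0\}$ stay there and satisfy (9). By Step 1, they exist for all $t\ge0$.

*Step 5: the zero set.* Let $W_\epsilon(x,z)\ge0$. Then $d_\delta(x)\ge0$, so $x\in\overline{\mathcal O_\delta}\subseteq\mathcal C$. We show that $(x,z)$ is a limit of points where $W_\epsilon>0$.

If $r(x,z)>0$, then $\nabla U(z-\zeta(x))\ne0$ by Assumption 3. A small change of $z$ then decreases $r$ and increases both $B$ and $D$. If $r(x,z)=0$, then $z=\zeta(x)$, and $W_\epsilon(x',\zeta(x'))>0$ for every $x'\in\mathcal O_\delta$. This last inequality also shows that the certified set contains the manifold over $\overline{\mathcal O_\delta}$.

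Continuous dependence on initial conditions extends (9) to the solution starting at $(x,z)$, and Step 1 shows that this solution exists for all $t\ge0$. ∎

### B. Proof of Theorem 1. Sufficiency: Nesting and Recovery

Assume (a). Applying it to compact neighborhoods shows that every compact subset of $\Omega$ lies in $\mathcal O_\delta$ for all small $\delta$. Choose $\bar\epsilon\le\min\{\lambda/(4\gamma),1/2\}$ so that $\mathcal O_\delta\neq\emptyset$ for $\epsilon<\bar\epsilon$. Set $\mathcal C_{\rm full}(\epsilon):=\{W_\epsilon\ge0\}$, which is forward invariant by Appendix A.

*Nesting.* As $\epsilon$ decreases, so do $\sigma$ and $\delta$. Hence $d_\delta-\sigma r$ does not decrease. Moreover, $B$ is affine in $\sigma$ and nonnegative at $\sigma=0$. If $B\ge0$ at some point for one value of $\sigma$, the same therefore holds for all smaller values.

*Recovery.* Let $x\in\mathcal C$ and $\delta\to0^+$. Then $\operatorname{dist}(x,\mathcal O_\delta)\to0$, because $\mathcal C=\overline\Omega$. Also $\operatorname{dist}(x,\mathcal O_\delta^c)\to\operatorname{dist}(x,\Omega^c)$, because every closed ball in $\Omega$ eventually lies in $\mathcal O_\delta$. These functions are 1-Lipschitz, so the convergence is uniform on compact sets. Consequently,

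$$W_\epsilon\to\min\{h,\ L_h\operatorname{dist}(\cdot,\Omega^c)\}=h$$

uniformly on compact subsets of $\mathcal C\times\mathbb R^p$. On a compact subset of $\Omega\times\mathbb R^p$, $h$ has a positive minimum, so that subset is certified for all small $\epsilon$. The union of the certified sets thus lies between $\Omega\times\mathbb R^p$ and its closure $\mathcal C\times\mathbb R^p$.

*Differentiability.* We use a standard smoothing argument (cf. [21]). Write $W=W_\epsilon$ and $X:=(f,g/\epsilon)$. By (9), $\nabla W^\top X\ge-\gamma W$ almost everywhere on $\{W>0\}$.

Take a smooth, locally finite partition of unity $(\chi_i)_{i\ge1}$ on $\{W\ne0\}$ with compact supports. For each $i$, a sufficiently fine mollification $W_i$ of $W$ satisfies, on $\operatorname{supp}\chi_i$,

$$|W_i-W|\,(1+\|\nabla\chi_i\|)(1+\|X\|)\le2^{-i}\epsilon|W|,$$

and also $\nabla W_i^\top X\ge-(\gamma+1)W$ at the points where $W>0$. Let $Y:=\sum_i\chi_iW_i$, extended by zero on $\{W=0\}$. Then $|Y-W|\le\epsilon|W|$. On $\{W\ne0\}$ we have

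$$\nabla Y=\sum_i\chi_i\nabla W_i+\sum_i(W_i-W)\nabla\chi_i.$$

Hence $\|\nabla Y\|\le\operatorname{Lip}(W)+|W|$ there, and $\nabla Y^\top X\ge-(\gamma+2)W\ge-2(\gamma+2)Y$ on $\{W>0\}$.

Finally, set $V_\epsilon:=\Psi(Y)$, where $\Psi(s):=s|s|/(|s|+\epsilon)$. The function $\Psi$ is continuously differentiable, with $\Psi'(0)=0$, $|\Psi(s)-s|\le\epsilon$, and $0\le s\Psi'(s)\le2\Psi(s)$ for $s\ge0$. It follows that $V_\epsilon$ is continuously differentiable, with zero gradient on $\{W=0\}$. It has the same sign as $W$, and $|V_\epsilon-W|\le\epsilon(1+|W|)$. Moreover, $\nabla V_\epsilon^\top X\ge-4(\gamma+2)V_\epsilon$ on $\{W\ge0\}$. This proves (b) with $\bar\gamma=4(\gamma+2)$. ∎

### C. A Connecting Lemma for Relative Errors

The error along a $\delta$-path depends on time, whereas (3) is autonomous. A path may return arbitrarily close to itself with a different error, so the error need not be a Lipschitz function of the state. The next lemma removes this obstacle, with constants that do not depend on the duration of the path or on its distance from the equilibria.

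**Lemma 1.** Let $A:=10^{6n+6}$ and $0<\delta\le1/A$. Suppose that a $\delta$-path goes from $a$ to $b$. Then there are an $AL$-Lipschitz field $G:\mathbb R^n\to\mathbb R^n$ with $\|G\|\le A\delta w$, and a point $a'$ with $\|a'-a\|\le A\delta w(a)/L$, such that the forward solution of $\dot x=F(x)+G(x)$ from $a'$ passes through $b$.

*Proof.* Replace $F$ by $-F/L$, reversing and rescaling time. We may then assume $L=1$, and the task becomes the following. Given a $\delta$-path $\xi:[0,T_0]\to\mathbb R^n$, find $G$ and a solution that starts at $\xi(0)$ and ends within $A\delta w(\xi(T_0))$ of $\xi(T_0)$.

Write $w_\theta:=w(\xi(\theta))$. We may assume $w_\theta>0$, since otherwise $\xi$ is constant and $G=0$ works. Set

$$\tau:=\frac1{40},\qquad\beta:=2000\,\delta,\qquad N:=10^{6n},\qquad\kappa:=\frac1{164N},$$

and note that $20\beta\le1/4$.

We will use three short-time estimates. If $x$ is a $\delta'$-path with $\delta'\le1/4$ and $|t-s|\le4\tau$, then

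$$w(x(t))\le2w(x(s)),\qquad\|\dot x(t)\|\le2w(x(s)),\tag{14}$$

$$\|x(t)-\varphi_{t-s}(x(s))\|\le\delta'w(x(s)),\tag{15}$$

$$\|x(t)-x(s)\|\ge\tfrac12|t-s|\,w(x(s)).\tag{16}$$

Indeed, $|\frac d{dt}w(x)|\le\|\dot x\|\le\frac54w(x)$ gives $w(x(t))\le e^{1/8}w(x(s))$, and hence (14). Gronwall's inequality then gives (15). For (16), integrate the bound $\|\dot x(t')-F(x(s))\|\le(\frac14+\frac18)e^{1/8}w(x(s))\le\frac12w(x(s))$ over $t'$ between $s$ and $t$.

We shorten $\xi$ by deleting time intervals and rejoining the pieces. Each resulting curve $x:[0,T]\to\mathbb R^n$ starts at $\xi(0)$ and carries a *label* $\ell(t)$, the original time of the point $x(t)$. The function $\ell(t)-t$ is a nondecreasing step function, and $\ell(T)=T_0$. We say that $x$ has *error at most* $\beta'$ if

$$\|x(t)-\xi(\ell(t))\|\le\beta'w_{\ell(t)},\qquad\|\dot x(t)-F(x(t))\|\le\beta'w_{\ell(t)}.\tag{17}$$

A curve with error at most $2\beta$ satisfies

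$$\tfrac12w_{\ell(t)}\le w(x(t))\le2w_{\ell(t)},\tag{18}$$

and is therefore a $4\beta$-path.

*Step 1: coarse shortcuts.* Let $s_0:=0$. Given $s_k$, let $t_k$ be the last time in $[s_k,T_0]$ such that $\|\xi(t_k)-\xi(s_k)\|\le10\delta w_{s_k}$. If $t_k+\tau\le T_0$, set $s_{k+1}:=t_k+\tau$. Otherwise, stop. For $0\le v<\tau$ with $t_k+v\le T_0$, define

$$x(k\tau+v):=\xi(t_k+v)+(1-v/\tau)\big(\xi(s_k)-\xi(t_k)\big),\qquad\ell(k\tau+v):=t_k+v.$$

This curve is continuous. Since $w_{s_k}\le2w_{t_k}\le4w_{t_k+v}$, we have $\|\xi(s_k)-\xi(t_k)\|\le40\delta w_{t_k+v}$. The error of $x$ is thus at most $\delta+(1+1/\tau)\,40\delta\le\beta$.

Let $\Theta$ be the set of labels of this curve. We claim that

$$\|\xi(\theta)-\xi(\theta')\|>\delta w_\theta\qquad\text{if }\theta,\theta'\in\Theta\text{ and }\theta+\tau\le\theta'\le T_0-\tau.\tag{19}$$

Suppose not. Let $\theta\in[t_k,t_k+\tau)$ and $\Delta:=s_{k+1}-\theta\in(0,\tau]$. Since $\theta'\in\Theta$ and $\theta'\ge t_k+\tau$, we have $\theta'\ge t_{k+1}$. Also $w_{\theta'}\le2w_\theta$. By (14) and (15),

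$$\|\xi(\theta'+\Delta)-\xi(s_{k+1})\|\le\delta w_{\theta'}+e^\tau\delta w_\theta+\delta w_\theta\le5\delta w_\theta\le10\delta w_{s_{k+1}}.$$

As $t_{k+1}<\theta'+\Delta\le T_0$, this contradicts the choice of $t_{k+1}$.

*Step 2: fine shortcuts.* The corrections of Step 1 may have created new close returns. As long as the current curve has times $s,t$ with

$$t-s\ge4\tau,\qquad\|x(s)-x(t)\|\le\kappa\beta\,w(x(t)),\tag{20}$$

we perform a *cut*. We keep $x$ on $[0,s)$, delete $[s,t)$, and continue with

$$x_{\rm new}(s+v):=x(t+v)+(1-v/\tau)^+\big(x(s)-x(t)\big),\qquad0\le v\le T-t.$$

Surviving points keep their labels. Each cut reduces the duration by at least $4\tau$, so the process terminates.

We show by induction that the error never exceeds $2\beta$. Say that a cut *touches* the labels $\theta=\ell(t+v)$ with $0\le v\le\min\{\tau,T-t\}$. If the curve being cut has error at most $2\beta$, then (14), (18) and (20) give $\|x(s)-x(t)\|\le4\kappa\beta w_\theta$. At a touched label, the two left-hand sides of (17) therefore increase by at most

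$$(1+1/\tau)\,4\kappa\beta w_\theta=\beta w_\theta/N.$$

At other labels they do not change. It suffices to prove that a sequence of cuts, each applied to a curve with error at most $2\beta$, touches any label $\theta$ at most $N$ times.

Consider the $i$-th cut that touches $\theta$, with $\theta=\ell(t+v)$. Put $t^*:=t+v-2\tau$ and $\theta_i:=\ell(t^*)\in\Theta$. The time $t^*$ lies in the deleted interval, at distance at least $\tau$ from both ends. Every surviving label, including $T_0$, thus differs from $\theta_i$ by at least $\tau$. Hence the labels $\theta_i$ are pairwise at least $\tau$ apart and do not exceed $T_0-\tau$.

By (14) and (18), $w_\theta/8\le w_{\theta_i}\le8w_\theta$. So, by (19), the points $\xi(\theta_i)$ are pairwise more than $\delta w_\theta/8$ apart. On the other hand, (15), (17) and (18) give

$$\begin{aligned}\|\xi(\theta_i)-\varphi_{-2\tau}(\xi(\theta))\|&\le\|\xi(\theta_i)-x(t^*)\|+\|x(t^*)-\varphi_{-2\tau}(x(t+v))\|+e^{2\tau}\|x(t+v)-\xi(\theta)\|\\&\le(16+8+4)\beta w_\theta=56000\,\delta w_\theta.\end{aligned}$$

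All these points therefore lie in one ball. Comparing volumes, their number is at most $(1+16\cdot56000)^n\le N$, which completes the induction.

From now on, $x$ is the final curve and $m_t:=w(x(t))$. It satisfies

$$\|x(t)-x(s)\|\ge\frac{\kappa\beta}4(m_s+m_t)\qquad\text{whenever }|t-s|\ge\kappa\beta.\tag{21}$$

For $|t-s|\le4\tau$, this follows from (16). For $t-s\ge4\tau$, it follows from the failure of (20) and from $m_s\le m_t+\|x(t)-x(s)\|$.

*Step 3: the vector field.* If $T\le4\tau$, take $G=0$. By (14), (15), (17) and (18), $\varphi_T(\xi(0))$ is within $18\beta w_{T_0}$ of $\xi(T_0)$, as required.

Otherwise, extend $x$ by $x(-v):=2x(0)-x(v)$ and $x(T+v):=2x(T)-x(T-v)$. With $\rho:=\kappa\beta/16$, define on $[0,T]$

$$y(t):=\frac1{2\rho}\int_{t-\rho}^{t+\rho}x(t')\,dt',\qquad E(t):=\dot y(t)-F(y(t)).$$

The curve $y$ is continuously differentiable and has the same endpoints as $x$. For $|t'-t|\le\rho$, the extended velocity $\dot x(t')$ equals the velocity at a time in $[0,T]$ within $\rho$ of $t$. Thus (14) gives $\|\dot x(t')\|\le2m_t$ and $\|\dot x(t')-F(x(t))\|\le8\beta m_t+2\rho m_t\le9\beta m_t$. Consequently,

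$$\|y(t)-x(t)\|\le\frac{\kappa\beta}8m_t,\qquad\|E(t)\|\le10\beta m_t\le20\beta w(y(t)),\qquad\|\ddot y(t)\|\le\frac{144}\kappa m_t.\tag{22}$$

In particular, $y$ is a $\frac14$-path. We claim that

$$\|E(t)-E(s)\|\le\frac{1153}\kappa\|y(t)-y(s)\|\qquad\text{for all }s,t\in[0,T].\tag{23}$$

If $|t-s|\ge\kappa\beta$, then (21) and (22) give $\|y(t)-y(s)\|\ge\frac{\kappa\beta}8(m_s+m_t)$, while $\|E(t)-E(s)\|\le10\beta(m_s+m_t)$. If $|t-s|\le\kappa\beta$, then (14), (22), and (16) applied to $y$, give

$$\|\dot y(t)-\dot y(s)\|\le\frac{576}\kappa\,w(y(s))\,|t-s|\le\frac{1152}\kappa\|y(t)-y(s)\|.$$

Since $F$ is 1-Lipschitz, (23) holds in both cases.

By (23), the assignment $y(t)\mapsto E(t)$ is well defined and Lipschitz. Extend it to $G_0:\mathbb R^n\to\mathbb R^n$ by Kirszbraun's theorem, and set $G:=\Pi(G_0,20\beta w)$. Then $\|G\|\le A\delta w$, and $G$ has Lipschitz constant at most $1153/\kappa+1\le A$. By (22), $G(y(t))=E(t)$, so $y$ solves $\dot y=F(y)+G(y)$. It starts at $\xi(0)$ and ends within $2\beta w_{T_0}$ of $\xi(T_0)$. ∎

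### D. Proof of Theorem 2, Part 2, and of Necessity in Theorem 1

*Step 1: the interconnection.* Let $c_n:=1/(10A)$. Since $a_k\notin\mathcal R_{c_nL\epsilon_k}$, some $c_nL\epsilon_k$-path goes from $a_k$ to a point outside $\mathcal C$. Lemma 1 gives an $AL$-Lipschitz field $G_k$ and a solution $x_k$ of $\dot x=F(x)+G_k(x)$ that reaches this point, with

$$\|G_k\|\le\tfrac1{10}L\epsilon_kw\le\tfrac1{100}w,\qquad\|x_k(0)-a_k\|\le\tfrac1{10}\epsilon_kw(a_k).\tag{24}$$

The size of the lag $x-z$ relative to the speed reveals $\epsilon$, and we use it to select $G_k$. For $x,e\in\mathbb R^n$, define

$$H_k(x,e):=\Pi\Big(G_k(x),\ L\big(\min\{\|e\|-\tfrac14\epsilon_kw(x),\ 4\epsilon_kw(x)-\|e\|\}\big)^+\Big).$$

Each $H_k$ is $(A+1)L$-Lipschitz in $x$ and $L$-Lipschitz in $e$, and $\|H_k(x,e)\|\le L\|e\|$. By (24),

$$H_k(x,e)=G_k(x)\qquad\text{if }\tfrac12\epsilon_kw(x)\le\|e\|\le2\epsilon_kw(x).\tag{25}$$

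Moreover, $H_k$ vanishes unless $\frac14\epsilon_kw(x)<\|e\|<4\epsilon_kw(x)$. These regions are pairwise disjoint, because $\epsilon_{k+1}\le\epsilon_k/16$. Thus $H:=\sum_kH_k$ has at most one nonzero term at each point. A difference of two values of $H$ involves at most two of the $H_k$, so $H$ is globally Lipschitz. Consider

$$\dot x=F(x)+H(x,x-z),\qquad\epsilon\dot z=x-z.\tag{26}$$

This interconnection is admissible, with $\zeta(x)=x$, $U(\tilde z)=\|\tilde z\|^2$ and $L_f=L$.

*Step 2: the unsafe solutions.* Fix $k$, and write $\epsilon=\epsilon_k$, $v:=\dot x_k$ and $\Lambda:=(A+1)L$. Then $\|\dot v\|\le\Lambda\|v\|$ and $\epsilon\Lambda\le1/5$. Let $e$ solve $\dot e=-e/\epsilon+v$ with $e(0)=\epsilon v(0)$. We have

$$\frac d{dt}(e-\epsilon v)=-\frac1\epsilon(e-\epsilon v)-\epsilon\dot v.$$

Using $\|v(s)\|\le\exp(\Lambda(t-s))\|v(t)\|$ for $s\le t$, we obtain

$$\|e(t)-\epsilon v(t)\|\le\epsilon\Lambda\int_0^t\exp\Big(-\frac{t-s}\epsilon\Big)\|v(s)\|\,ds\le\frac{\epsilon\Lambda}{1-\epsilon\Lambda}\,\epsilon\|v(t)\|\le\frac\epsilon4\|v(t)\|.$$

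By (24), $\|v\|$ differs from $w(x_k)$ by at most $w(x_k)/100$. Hence $(x_k(t),e(t))$ satisfies the condition in (25) for all $t\ge0$, and $(x_k,\,x_k-e)$ is an exact solution of (26). It reaches a point with $x\notin\mathcal C$. By (24), its initial state is within $2\epsilon_kw(a_k)$ of $(a_k,a_k)$. This proves part 2 of Theorem 2.

*Step 3: necessity.* The implication (b)⇒(c) follows from forward invariance and recovery. Suppose that (a) fails, so that some compact $K\subset\Omega$ lies in no $\mathcal R_\delta$. Take $\epsilon_k:=16^{-k}c_n/L$ and $a_k\in K\setminus\mathcal R_{c_nL\epsilon_k}$, and form (26). Let $\mathcal K\subset\Omega\times\mathbb R^n$ be a compact neighborhood of $\{(a,a)\mid a\in K\}$. For all large $k$, the unsafe solution of Step 2 starts in $\mathcal K$. Since $\epsilon_k\to0$, statement (c) fails. Thus (c)⇒(a), and Theorem 1 is proved. ∎

### E. Proof of Proposition 1

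*1) Angle test.* Let $\delta<\nu$, and suppose that a $\delta$-path $x$ starting in $\Omega$ first reaches $\partial\mathcal C$ at $y=x(t)$. The path is not constant, so $F(y)\neq0$. At times close to $t$,

$$\frac d{ds}h_y(x(s))\ge\nabla h_y^\top F-\delta\|\nabla h_y\|\,w>0.$$

Hence $h_y(x(s))<0$ for $s$ slightly smaller than $t$, which contradicts $x(s)\in\mathcal C$. Therefore $\Omega\subseteq\mathcal R_\delta$.

*2) Return test.* Enlarge a given compact $K\subset\Omega$ so that $Q\subset\operatorname{int}K$. For $a\in K$, the hypothesis applied to $\varphi_1(a)$ gives $T_a\ge1$ with $\varphi_{T_a}(a)\in Q$. By (4), this trajectory stays in $\Omega$. By Gronwall's inequality, there are $\delta_a>0$ and a neighborhood of $a$ from which all $\delta_a$-paths stay in $\Omega$ on $[0,T_a]$ and lie in $K$ at time $T_a$. Cover $K$ by finitely many such neighborhoods, and let $\delta$ be the smallest corresponding $\delta_a$. Every $\delta$-path from $K$ then returns to $K$, after a time of at least one, without leaving $\Omega$. Iterating gives $K\subseteq\mathcal R_\delta$.

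If $\mathcal C$ is compact and $\partial\mathcal C$ contains no forward trajectory, the open sets $\{x\mid h(\varphi_t(x))>1/j\}$, with $t\ge0$ and $j\ge1$, cover $\mathcal C$. A finite subcover shows that $Q=\{h\ge1/j\}$ works for some $j$.

*3) Obstruction.* Take $a_k\in K$ and $t_k\ge0$ with $\varphi_{t_k}(a_k)\to y$, and take $y_k\notin\mathcal C$ with $y_k\to y$. Since $y\notin K$, there is $t_0>0$ with $t_k\ge t_0$ for all large $k$. The curve

$$t\mapsto\varphi_t(a_k)+\frac{(t-t_k+t_0)^+}{t_0}\big(y_k-\varphi_{t_k}(a_k)\big),\qquad t\in[0,t_k],$$

goes from $K$ to $y_k$. On $[t_k-t_0,t_k]$ we have $w(\varphi_t(a_k))\ge e^{-Lt_0}w(y)/2$ for large $k$, while the correction and its derivative tend to zero uniformly. These curves are thus $\delta_k$-paths with $\delta_k\to0$, so $K$ lies in no $\mathcal R_\delta$.

*4) Spectral test.* Suppose that $M$ has such an eigenvalue $s$, with a unit eigenvector $v\in\Omega$. Let $l$ be the left eigenvector with $l^\top v=1$. Then $e^{-st}e^{Mt}x\to(l^\top x)v$. Since $\mathcal C$ is invariant and $-v\notin\mathcal C$, we have $l^\top x\ge0$ on $\mathcal C$, and hence $l^\top x>0$ on $\Omega$. The direction of every trajectory from $\Omega$ therefore converges to $v$. Positive multiples of $\delta$-paths are $\delta$-paths, and $\Omega$ is a cone. The proof of the return test thus applies with $Q=\{v\}$, if the path is rescaled to unit norm at each time $T_a$.

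For the converse, we use the following Perron–Frobenius theorem [22]. If $e^{M't}$ preserves, for all $t\ge0$, a closed convex cone with nonempty interior and containing no line, then the largest real part of the eigenvalues of $M'$ is an eigenvalue, with an eigenvector in that cone.

Take a closed ball $K\subset\Omega$ and $\delta>0$ with $K\subseteq\mathcal R_\delta$. If $\|M'-M\|\le\delta/\|M^{-1}\|$, the solutions of $\dot x=M'x$ are $\delta$-paths. The closed convex cone generated by $\bigcup_{t\ge0}e^{M't}K$ is then invariant under $e^{M't}$ and contained in $\mathcal C$. So every $M'$ near $M$ has a real rightmost eigenvalue with an eigenvector in $\mathcal C$. Let $s$ and $v$ be this eigenvalue and eigenvector for $M$.

Suppose that $M$ has another eigenvalue with real part $s$, counted with algebraic multiplicity. Then a real Schur form of $M$ has a leading $2\times2$ block whose eigenvalues both have real part $s$. An arbitrarily small change of that block produces a nonreal pair with real part larger than $s$, a contradiction. Finally, if $v\in\partial\mathcal C$, there are matrices $S$ arbitrarily close to the identity with $\pm Sv\notin\mathcal C$. Then $M'=SMS^{-1}$ has no eigenvector for $s$ in $\mathcal C$, again a contradiction. ∎
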